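# Enforcing Statistical Multiplexing: A Joint Traffic Regulator for End-to-End Delay Guarantees with Colluding Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic network calculus obtains its multiplexing gain by assuming that flows are independent. A regulator can make each flow obey a stochastic burstiness bound, but flows that obey their bounds can still burst together. We show that the independence assumption can be replaced by enforcement. Time is slotted, arrivals per slot are bounded, and the regulator observes all flows and may block them. Consider a stable feed-forward network of work-conserving links with generalized stochastically bounded burstiness (gSBB) contracts. Every end-to-end bound valid for independent stationary conforming flows can be enforced, up to an arbitrarily small margin, as a bound on the long-run frequency of late deliveries for *every* input sequence. The regulator knows the contracts but not the laws of the flows. A stationary conforming flow that has a trivial remote past and is not driven by the other flows is almost surely blocked in only finitely many slots, even if all the others collude and react to its history. For finite-window performance measures and given stationary ergodic laws, we also determine the best enforceable bound exactly.

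**Index Terms.** Stochastic network calculus, traffic regulation, statistical multiplexing, end-to-end delay, collusion.

## I. Introduction

A network that promises a bound on end-to-end delay must decide which flows to admit, and must then hold them to the assumptions behind that decision. In the deterministic calculus of Cruz [2], the only assumption is a $(\sigma,\rho)$ bound on each flow, which a $(\sigma,\rho)$ regulator enforces. Stochastic network calculus [3], [4] admits much more traffic, but its multiplexing gain rests on two assumptions:

1. *Conformance:* each flow satisfies a stochastic burstiness bound.
2. *Independence:* the flows are statistically independent.

Kordi Boroujeny and Mark [1] pointed out that a stochastic delay bound is a guarantee only if its assumptions are enforced, and they designed a regulator for the first one. Their regulator limits the fraction of time that a flow's virtual workload spends above each threshold in a given range.

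The second assumption has remained a hypothesis. It underlies the multiplexing bounds for regulated and periodic flows [5]–[7], and end-to-end analyses fall back on Hölder's inequality where it fails [8]. Flows that are synchronized, by accident or by design, can pass every per-flow test and still overload a link. Blocking all flows that fail a test of independence is no remedy, since an attacker could then have an honest flow blocked by copying it one slot later.

In this paper we develop a *joint* regulator that secures the bounds obtained under independence. For slotted traffic with bounded arrivals, we prove the following.

- A finite-window bound valid for independent conforming flows can be enforced on every sample path, as a long-run frequency and up to any positive margin, without knowing the laws of the flows. A stationary conforming flow is eventually left untouched if it is *exogenous* (the other flows do not help to predict it) and *regular* (its remote past is trivial). This is Theorem 2.
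- The same holds for end-to-end delay in stable feed-forward networks with infinite buffers and gSBB contracts (Theorem 3).
- For given stationary ergodic laws, the best enforceable finite-window bound has an exact formula (Theorem 4). The parts of the flows that are predictable from the remote past must be combined in the worst case, and the rest multiplexes as if independent. In particular, regularity cannot be weakened in Theorem 2.

Theorem 1 gives explicit finite-time bounds when traffic models are available.

Charging users for the congestion they cause is an established idea [9], [10]. Our accounting is closest to the collusion-proof mechanisms of Csóka, Liu, Rodivilov and Teytelboym [11] and Csóka [12]. The idea of updating an expectation one participant at a time, charging each for the change, and excluding those who exhaust a budget is theirs. Alon *et al.* [13] showed how to identify a single player who deviates from a prescribed random strategy. In [11]–[13], the honest participants' models are known or are reported by them. Robust allocation without such models has been studied for i.i.d. values, with guarantees of a constant fraction of an ideal utility [14]. Here the laws are unknown and may have long memory, the margin is arbitrarily small, and there is a matching converse. We also use standard methods of universal prediction [15], [16] and of joinings in ergodic theory [17].

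Section II sets up the model, and Section III analyzes per-flow regulation. Section IV develops the joint regulator and states the theorems. Section V gives a numerical example, and Section VI concludes. Proofs are in the appendices.

## II. Background on Network Calculus

### A. Contracts and Performance Bounds

There are $N$ flows. In slot $s\in\mathbb Z$, flow $i$ offers $a_i(s)\in\mathcal A=\{0,\dots,a_{\max}\}$ unit packets. A flow that offers nothing is *silent*. The virtual workload of a flow $a$ at rate $\rho$ is

$$W_\rho(t;a)=\sup_{r\le t}\Big[\sum_{r<s\le t}a(s)-\rho(t-r)\Big].$$

The flow is gSBB with rate $\rho$ and bounding function $f$ if $\mathsf P\{W_\rho(t;a)\ge\sigma\}\le f(\sigma)$ for all $t$ and $\sigma>0$ [3].

A *contract* $\mathcal M_i$ is any set of stationary laws on $\mathcal A^{\mathbb Z}$ that includes the silent flow. For example, it may consist of all stationary laws with a given gSBB bound.

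Fix a window length $m$, and let $x_i(t)=(a_i(t-m+1),\dots,a_i(t))$ be the *block* of flow $i$ at time $t$. A *score* is a function $\Phi:(\mathcal A^m)^N\to[0,\infty)$. Typically it is the indicator of a violation, such as a link overload, or an upper bound on that indicator.

Let $\Delta$ be the set of distributions on $\mathcal A^m$, with total variation distance $\|\cdot\|\le1$. Write $\delta_x$ for the point mass at $x$, so that $\delta_0$ is the block law of the silent flow. For $q_1,\dots,q_N\in\Delta$, let $\Phi(q_1,\dots,q_N)$ be the mean of $\Phi$ when the blocks are drawn independently from these distributions.

Let $\mathcal C_i\subseteq\Delta$ be the closure of the set of block laws of members of $\mathcal M_i$. The *nominal level*

$$p=\max\{\Phi(\nu_1,\dots,\nu_N):\nu_i\in\mathcal C_i\}\tag{1}$$

is the best bound on the mean score that follows from conformance and independence.

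### B. Regulators and the Overshoot Ratio

A regulator starts in slot 1 and produces outputs $b_i(s)\in\mathcal A$, with $b_i(s)=0$ for $s\le0$. It may use randomness independent of the inputs, and it must leave silent flows silent. The regulators we construct are deterministic causal policers: $b_i(s)$ is either $a_i(s)$ or $0$.

Let $y_i(t)$ be the blocks of the outputs. Extending the time average used in [1], we define the *overshoot ratio*

$$o(T)=\frac1T\sum_{t=1}^T\min\{1,\Phi(y_1(t),\dots,y_N(t))\}.\tag{2}$$

## III. Analysis of Per-Flow Regulation

### A. Exogenous and Regular Flows

Blocking everything prevents all congestion, so we must say which flows are entitled to pass.

**Definition 1.** Let $\mathcal H^i_s$ be the $\sigma$-field generated by $a_i(u)$ for $u<s$ and by $a_j(u)$ for $j\ne i$, $u\le s$. Flow $i$ is *exogenous* if, for every $s\ge1$, the conditional law of $a_i(s)$ given $\mathcal H^i_s$ equals its conditional law given $(a_i(u))_{u<s}$.

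This is a non-causality condition of the kind introduced by Granger [18]. It holds if flow $i$ is independent of the others. It also holds if the others are chosen by an adversary who sees the entire history of flow $i$ with a lag of one slot and uses independent randomness. An exogenous flow can therefore be strongly correlated with the rest.

**Definition 2.** The *remote past* of flow $i$ is $\mathcal T_i=\bigcap_s\sigma(a_i(u):u\le s)$. A stationary flow is *regular* if every event in $\mathcal T_i$ has probability 0 or 1.

Regular flows are the K-processes of ergodic theory [17], and they are ergodic. They include flows modulated by irreducible aperiodic finite Markov chains and all causal time-invariant functions of i.i.d. sequences. No rate of mixing is required.

We write

$$\pi_{i,k}(t)=\mathsf P\{x_i(t)\in\cdot\mid a_i(u),\,u\le t-k\},\qquad \Pi_i(t)=\mathsf P\{x_i(t)\in\cdot\mid\mathcal T_i\}.\tag{3}$$

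By reverse martingale convergence, $\pi_{i,k}(t)\to\Pi_i(t)$ almost surely as $k\to\infty$.

### B. The Limit of Per-Flow Regulation

**Definition 3.** Fix a score $\Phi\le1$ and stationary ergodic laws $\mu_1,\dots,\mu_N$. A regulator *enforces level* $\varepsilon$ if both of the following hold.

1. For every input sequence, $\limsup_T o(T)\le\varepsilon$ almost surely.
2. Under every joint law of the inputs, each flow $i$ that is exogenous with law $\mu_i$ is *protected*: the fraction of slots $s\le T$ with $b_i(s)\ne a_i(s)$ tends to zero almost surely.

A regulator is *per-flow* if $b_i$ depends only on $a_i$ and the regulator's randomness. The regulators of [1] and [2] are of this kind. Let $p_{\rm dep}$ be the supremum of $\mathsf E\,\Phi(x_1(0),\dots,x_N(0))$ over jointly stationary inputs in which each flow $i$ has law $\mu_i$ or is silent.

**Proposition 1.** *No per-flow regulator enforces a level below $p_{\rm dep}$.*

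The proof is in Appendix A. Under per-flow regulation, admission control must therefore allow for the worst dependence among the flows.

## IV. Joint Stochastic Regulator

### A. Operational Principles

The regulator forecasts the score of upcoming slots, which we call *targets*. It combines one forecast per flow as though the flows were independent. In every slot it updates these forecasts one flow at a time, and it charges each flow the resulting change in the logarithm of

$$G=1+\lambda\Phi,$$

where $\lambda>0$ is a parameter. Charges may be negative.

The charges for a target telescope, so frequent violations force some flow to accumulate a large charge. An exogenous flow with correct forecasts, however, cannot be made to pay a positive amount on average, because nobody can anticipate the revisions of its forecasts.

### B. Canonical Regulator

Let $\kappa$ be the largest ratio between two values of $G$ at arguments that differ in at most one flow's block. If $\Phi\le1$, then $\kappa\le1+\lambda$. Define

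$$\psi_i(q)=\ln\big(1+(\kappa-1)\operatorname{dist}(q,\mathcal C_i)\big)\in[0,\ln\kappa].\tag{4}$$

The remaining parameters are a credit $B\ge0$, an allowance $\eta\ge0$, and a nondecreasing integer lookahead $L(s)\ge m$.

A *forecast* $q_i(s,t)\in\Delta$ of $x_i(t)$ may be any function of flow $i$'s inputs up to slot $s$ and of the gate positions used up to slot $s$. We require only that $q_i(t,t)=\delta_{x_i(t)}$.

**Algorithm 1.** Start with accounts $Q_i=0$, open gates $g_i=1$, and no live targets. In each slot $s=1,2,\dots$:

1. *Create.* Make $t=s-1+L(s)$ a live target. Its record is $R_i(t)=q_i(s-1,t)$ if $g_i=1$, and $R_i(t)=\delta_0$ otherwise. Add $\psi_i(R_i(t))$ to each $Q_i$.
2. *Forward.* Output $b_i(s)=g_i\,a_i(s)$.
3. *Charge.* For $i=1,\dots,N$ in turn, if $g_i=1$, do the following for every live target $t$: replace $R_i(t)$ by $q_i(s,t)$, and add the resulting change in $\ln G(R_1(t),\dots,R_N(t))$ to $Q_i$. Afterwards, if $s$ is a live target, mark it *completed* and remove it.
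4. *Gate.* Set $g_i=0$ if $Q_i>B+2\eta s$, set $g_i=1$ if $Q_i\le B+\eta s$, and otherwise leave $g_i$ unchanged. If any gate changed, *cancel* all live targets.

**Proposition 2.** *Let $\mathcal C_i\subseteq\Delta$ be any closed sets containing $\delta_0$, and let $p$ be given by (1). For all inputs, all forecasts and all $T\ge1$,*

$$T\,o(T)\le\frac{T\ln(1+\lambda p)+N\big[B+2\eta T+(L(T)+1)\ln\kappa\big]}{\ln(1+\lambda)}+(M(T)+1)L(T),\tag{5}$$

*where $M(T)=N$ if $\eta=0$, and $M(T)=2N(1+\log_2T)$ if $\eta>0$.*

The proof is in Appendix A. The bound does not require the forecasts to be correct.

### C. Basic Implementation

Suppose first that each flow declares a traffic model, possibly a false one, from which its forecasts are computed.

**Theorem 1.** *Let $\Phi\le1$, $D\ge m$ and $0<\alpha<1$. Run Algorithm 1 with $L\equiv D$, $\eta=0$ and $B=D\ln(1/\alpha)$.*

*(a) For all inputs, all forecasts and all $T$,*

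$$T\,o(T)\le\Big(1+\frac\lambda2\Big)pT+ND\Big(\frac{\ln(1/\alpha)}{\ln(1+\lambda)}+4\Big).$$

*(b) Suppose that flow $i$ is exogenous, that $q_i(s,t)=\pi_{i,t-s}(t)$, and that $\pi_{i,D}(t)\in\mathcal C_i$ almost surely for all $t$. Then with probability at least $1-\alpha$ its gate never closes, whatever the other flows do.*

The proof is in Appendix B.

### D. Modified Implementation

We now dispense with declared models. Lemma C.1 constructs estimates $\hat\pi_{i,k}(t)$ of $\pi_{i,k}(t)$ from $a_i(1),\dots,a_i(t-k)$, with $\hat\pi_{i,0}(t)=\delta_{x_i(t)}$. Let $\hat\nu_i(s)$ be the empirical distribution of $x_i(m),\dots,x_i(s)$, or $\delta_0$ if $s<m$. We use two forecasting rules.

**(F1) Fixed depth.** Set $L\equiv D$ and $q_i(s,t)=\hat\pi_{i,t-s}(t)$.

**(F2) Adaptive depth.** Set $L(s)=m+\lceil\log_2s\rceil$. Fix a sequence $D_1,D_2,\dots$ in which every positive integer occurs infinitely often. During the $n$th period in which gate $i$ is open, a target $t$ created in slot $s'$ starts with the forecast $\hat\nu_i(s'-1)$. In slot $s\ge s'$, this forecast is left unchanged if $t-s\ge D_n$, and is set to $\hat\pi_{i,t-s}(t)$ otherwise.

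Rule (F2) handles a flow whose memory is unknown by trying a new depth each time its gate reopens. For any $\varepsilon>p$, we can choose first $\lambda>0$ and then $\eta>0$ so small that

$$\frac{\ln(1+\lambda p)+2N\eta}{\ln(1+\lambda)}\le\varepsilon.\tag{6}$$

**Theorem 2.** *Let $\Phi$ be a score with nominal level $p$ for the contracts $\mathcal M_1,\dots,\mathcal M_N$, and let $\varepsilon>p$. Run Algorithm 1 with rule (F2), any $B\ge0$, and $\lambda,\eta>0$ satisfying (6).*

*(a) There is a constant $c$ such that $o(T)\le\varepsilon+c(\ln T)^2/T$ for every input and every $T\ge2$.*

*(b) Under any joint law of the inputs, if flow $i$ is exogenous and regular and its law is in $\mathcal M_i$, then almost surely its gate is closed in only finitely many slots.*

The proof is in Appendix C. The other flows need not be stationary or conforming.

*Remark.* Finitely many scores can be enforced together by keeping one account per flow and score. A gate closes when any of its accounts exceeds the upper threshold, and reopens when all are at or below the lower one. The proof of Theorem 2 then applies account by account, with a common window and a common depth $D$ in Lemma C.2.

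### E. End-to-End Delay Guarantees

Consider links $1,\dots,H$, where each flow has a fixed route that visits links in increasing order. Link $l$ has an infinite buffer and integer capacity $C_l$. In each slot it transmits as many of the available packets as it can, and they become available at the next link in the same slot.

Each scheduler is deterministic and time-invariant. Its decisions depend only on the packets that have arrived since the link was last empty, including their flows and network entry times. FIFO, static priority and earliest deadline first are examples. The network is empty up to the end of slot 0.

Let $v(t)\in[0,1]$ be a fixed function of the flows and end-to-end delays of the packets that leave the network in slot $t$. For example, $v(t)$ may indicate that a packet of a given flow is late, or may be a scaled count of such packets.

**Theorem 3.** *Suppose that every law in $\mathcal M_i$ is gSBB with rate $\rho_i$ and bounding function $f_i$, where $f_i(\sigma)\to0$ as $\sigma\to\infty$. Suppose that at each link the rates of its flows sum to less than $C_l$. Assume that $\mathsf E\,v(t)\le p_0$ for all $t$ whenever the network is fed directly by independent flows with laws in their contracts.*

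*Then for every $\varepsilon>p_0$ there are a regulator at the network entrance and a constant $c$ such that*

$$\frac1T\sum_{t=1}^Tv(t)\le\varepsilon+\frac{c(\ln T)^2}{T}\quad\text{for every input and every }T\ge2,$$

*and conclusion (b) of Theorem 2 holds.*

The proof is in Appendix D. It does not matter how $p_0$ was derived. Admission control may thus use any valid analysis for independent flows, provided that it leaves a positive margin.

### F. The Best Enforceable Level

Return to the setting of Definition 3. Since $\mathcal T_i$ is invariant under time shifts, $(\Pi_i(t))_{t\in\mathbb Z}$ is a stationary ergodic process under $\mu_i$. Denote its law by $\Lambda_i$, and define

$$p^*=\sup\ \mathsf E\,\Phi(Z_1(0),\dots,Z_N(0)).\tag{7}$$

The supremum is over jointly stationary $\Delta$-valued processes in which each $Z_i$ either has law $\Lambda_i$ or is identically $\delta_0$. Thus the predictions from the remote past are coupled in the worst way, and the blocks are independent given those predictions.

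**Theorem 4.** *Let $\Phi\le1$ be a score and let $\mu_1,\dots,\mu_N$ be stationary and ergodic. Every level $\varepsilon>p^*$ is enforced by a deterministic causal regulator, under which each exogenous flow $i$ of law $\mu_i$ is almost surely blocked in only finitely many slots. No regulator enforces a level $\varepsilon<p^*$, even if it is randomized or non-causal.*

**Corollary 1.**

*(a) If all $\mu_i$ are regular, then $p^*$ is the nominal level of the contracts $\{\mu_i,\text{silent}\}$.*

*(b) If each flow is determined by its remote past, as periodic flows are, then $p^*=p_{\rm dep}$.*

*(c) If $\mu$ is stationary and ergodic but not regular, then for two flows of law $\mu$ there is a score whose $p^*$ exceeds the nominal level of the contracts $\{\mu,\text{silent}\}$.*

The proofs are in Appendix E. Parts (a) and (b) show that the independent analysis and the worst-case analysis are the two extreme cases of (7). Part (c) shows that Theorem 2 cannot be extended to any further ergodic law, by any regulator.

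## V. Numerical Example

Consider $N=1000$ flows that share a bufferless link of capacity 160. Take $m=1$, and let $\Phi$ indicate overload. An honest flow is a stationary on-off Markov chain that sends one packet per slot when on. It turns on with probability $0.01$ and off with probability $0.09$, so its mean rate is $0.1$.

Let the contract limit the probability of sending to $0.105$. The Chernoff bound gives

$$p\le\exp\Big\{-1000\Big(0.16\ln\tfrac{0.16}{0.105}+0.84\ln\tfrac{0.84}{0.895}\Big)\Big\}<7.4\times10^{-7}.$$

Given its state 50 slots earlier, an honest flow is on with probability at most $0.1+0.9^{51}<0.105$. Theorem 1 therefore applies with $D=50$, $\lambda=1/2$ and $\alpha=10^{-6}$.

For every input, at most $10^{-6}T+1904N$ of the first $T$ slots are overloaded. Each exogenous honest flow is never blocked with probability at least $1-10^{-6}$. The link runs at 62.5% utilization when all flows are honest. The additive term is a one-time allowance, although it is the larger term until $T\approx2\times10^{12}$.

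By Proposition 1, applied to identical copies of one flow, per-flow regulation cannot enforce a level below $0.1$ at any capacity under 1000. It is thus limited to 10% utilization.

## VI. Conclusion

The regulator of [1] enforces the burstiness bound of a single flow. We have shown that, in a slotted model with bounded arrivals, the gain from multiplexing can be enforced as well, as a long-run frequency bound. Flows that are conforming, exogenous and regular are eventually unaffected. For other ergodic flows, formula (7) states exactly how much of the gain can be enforced for a finite-window score.

Our regulator blocks traffic rather than delaying it, and it observes all flows without delay. Proposition 1 shows that some joint observation is necessary, but not how much. Theorems 2–4 give no bound on the last time an honest flow is blocked, and we make no claim that their regulators are computationally efficient.

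## Appendix A: Proofs of Propositions 1 and 2

**Lemma A.1.** *Let $\Phi\le1$, and let a regulator satisfy condition 1 of Definition 3. Suppose that, under some joint law, every flow is protected or silent and $\mathsf E\,\Phi(x_1(t),\dots,x_N(t))=p'$ for all $t$. Then $\varepsilon\ge p'$.*

*Proof.* Almost surely, the input and output blocks differ in a vanishing fraction of slots. By bounded convergence, $\mathsf E\,o(T)\to p'$. The reverse Fatou lemma gives $p'\le\mathsf E\limsup_T o(T)\le\varepsilon$. ∎

*Proof of Proposition 1.* A flow of law $\mu_i$ is exogenous when the others are silent, so it is then protected. For a per-flow regulator, the joint law of $(a_i,b_i)$ does not depend on the other flows. Hence the flow is protected under every joint law in the definition of $p_{\rm dep}$, and Lemma A.1 applies. ∎

**Lemma A.2.** *Fix all arguments of $G$ in $\Delta$ except the $i$th, and write $G(q)$ for the resulting function. Then $G(q)=\langle w,q\rangle$ for a positive vector $w$ with $\max w\le\kappa\min w$, and*

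$$\ln G(q)-\ln G(q')\le\ln\big(1+(\kappa-1)\|q-q'\|\big)\le\min\{\ln\kappa,\ \kappa\|q-q'\|\}.\tag{A.1}$$

*Moreover,*

$$\ln G(q_1,\dots,q_N)\le\ln(1+\lambda p)+\sum_i\psi_i(q_i).\tag{A.2}$$

*Proof.* The entry $w(x)$ is the mean of $G$ when block $i$ equals $x$, so $w(x)\le\kappa w(x')$ for all $x,x'$. Therefore

$$G(q)-G(q')\le(\max w-\min w)\|q-q'\|\le(\kappa-1)\,G(q')\,\|q-q'\|,$$

which gives (A.1). For (A.2), replace each $q_i$ in turn by a nearest point of $\mathcal C_i$, and use (A.1) and (1). ∎

*Proof of Proposition 2.* Write $Q_i(s)$ for the account at the end of slot $s$, and let $L=L(T)$.

*Accounts.* A flow with a closed gate is not charged, because $\psi_i(\delta_0)=0$. Let $s\le T$ be the last slot in which gate $i$ was open. Then $Q_i(s-1)\le B+2\eta T$. At most $L$ targets are live in slot $s$, so (4) and (A.1) give

$$Q_i(T)=Q_i(s)\le B+2\eta T+(L+1)\ln\kappa.\tag{A.3}$$

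*Targets.* Exactly $T$ targets are created. For each one, the charges in step 3 telescope. By (A.2), its total charge to all flows, including step 1, is at least $\ln G(\text{latest record})-\ln(1+\lambda p)$. The first term is nonnegative.

If target $t$ is completed, it was created no later than slot $t-m+1$, and the same gate positions were used from then through slot $t$. Its final record is therefore $(\delta_{y_i(t)})_i$. Since $\ln(1+\lambda z)\ge\min\{1,z\}\ln(1+\lambda)$ for $z\ge0$,

$$\ln(1+\lambda)\sum_{t\le T\text{ completed}}\min\{1,\Phi(y(t))\}\le T\ln(1+\lambda p)+\sum_iQ_i(T).\tag{A.4}$$

*Other slots.* The targets created in slots $1,\dots,T-L+1$ are distinct and lie in $[1,T]$. Hence fewer than $L$ slots of $[1,T]$ never become targets. Each gate change cancels at most $L$ targets.

If $\eta=0$, a closed gate never reopens. If $\eta>0$, a gate that closes in slot $s$ has a frozen account exceeding $B+2\eta s$, so it cannot reopen until after slot $2s$. It therefore closes at most $1+\log_2T$ times. In both cases there are at most $M(T)$ gate changes.

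Thus at most $(M(T)+1)L$ slots are omitted from (A.4), and each contributes at most 1 to $T\,o(T)$. Combining this with (A.3) proves (5). ∎

## Appendix B: Proof of Theorem 1

Fix an exogenous flow $i$ and drop its index. Suppose that its gate is open in slot $s$ and that $t=s+k$ is live. Let $w$ be the vector of Lemma A.2 determined by the other flows' records for $t$ at the moment flow $i$ is charged. Put

$$X_{s,t}=\frac{\langle w,\pi_k(t)\rangle}{\langle w,\pi_{k+1}(t)\rangle}.$$

If the gate is closed or $t$ is not live, put $X_{s,t}=1$.

**Lemma B.1.** *$X_{s,t}$ is $\mathcal H_{s+1}$-measurable, $0<X_{s,t}\le\kappa$, and $\mathsf E[X_{s,t}\mid\mathcal H_s]=1$.*

*Proof.* The gates and live targets of slot $s$ depend only on earlier inputs. The vector $w$ depends in addition only on the other flows' inputs in slot $s$. These objects, and $\pi_{k+1}(t)$, are therefore $\mathcal H_s$-measurable.

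The vector $\pi_k(t)$ is a function of $(a(u))_{u\le s}$. By exogeneity and the tower property,

$$\mathsf E[\pi_k(t)\mid\mathcal H_s]=\mathsf E[\pi_k(t)\mid a(u),\,u<s]=\pi_{k+1}(t).$$

The bound on $X_{s,t}$ follows from Lemma A.2. ∎

*Proof of Theorem 1.* Part (a) follows from (5), using $\kappa\le1+\lambda$, $\ln(1+\lambda p)\le\lambda p$, $\lambda/\ln(1+\lambda)\le1+\lambda/2$, and $N(D+1)+(N+1)D\le4ND$.

In part (b), the flow's charges in step 1 vanish almost surely. By the inequality of arithmetic and geometric means,

$$\exp\frac{Q(s)-Q(s-1)}D=\prod_{t=s}^{s+D-1}X_{s,t}^{1/D}\le\frac1D\sum_{t=s}^{s+D-1}X_{s,t}.$$

By Lemma B.1, $e^{Q(s)/D}$ is a nonnegative supermartingale for the filtration $(\mathcal H_{s+1})$, starting at 1. By the maximal inequality for such processes, the probability that it ever exceeds $1/\alpha$ is at most $\alpha$. The gate closes only if that happens. ∎

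## Appendix C: Proof of Theorem 2

The first lemma is a standard application of exponential weighting [15], [16]. We include the proof for completeness.

**Lemma C.1.** *For each $k\ge1$ there are estimates $\hat\pi_k(t)$, depending only on $a(1),\dots,a(t-k)$, such that for every stationary ergodic flow*

$$\frac1T\sum_{t=m}^T\|\hat\pi_k(t)-\pi_k(t)\|\to0\quad\text{almost surely}.$$

*Proof.* Enumerate all maps from some $\mathcal A^r$, $r\ge1$, to the rational points of $\Delta$. Let $h_j(t)$ be the value of the $j$th map on the $r$ inputs ending at slot $t-k$, reading slots before 1 as zero. With $|\cdot|$ the Euclidean norm, let $\ell_t(q)=|q-\delta_{x(t)}|^2\le2$. Define $\hat\pi_k(t)$ as the average of the $h_j(t)$ with weights proportional to

$$2^{-j}\exp\Big(-\frac14\sum_u\ell_u(h_j(u))\Big),$$

where $u$ runs over those of $t-k,t-2k,\dots$ that are at least $m$.

The function $e^{-|z|^2/4}$ is concave on $\{|z|^2\le2\}$. By Jensen's inequality, the total weight at time $t+k$ is at most $e^{-\ell_t(\hat\pi_k(t))/4}$ times the total weight at time $t$. The total weight starts at 1 and is always at least the $j$th weight. Multiplying along each residue class modulo $k$ gives

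$$\sum_{t=m}^T\ell_t(\hat\pi_k(t))\le\sum_{t=m}^T\ell_t(h_j(t))+4kj\ln2.$$

If $q(t)\in\Delta$ depends only on inputs up to $t-k$, then

$$\ell_t(q(t))-\ell_t(\pi_k(t))-|q(t)-\pi_k(t)|^2=2\langle q(t)-\pi_k(t),\,\pi_k(t)-\delta_{x(t)}\rangle.$$

Along each residue class the right side is a bounded martingale difference, so its time average tends to zero almost surely. Apply this to $\hat\pi_k$ and to each $h_j$. By the ergodic theorem,

$$\limsup_T\frac1T\sum_{t=m}^T|\hat\pi_k(t)-\pi_k(t)|^2\le\inf_j\mathsf E|h_j-\pi_k|^2,$$

where the expectations are stationary ones. The infimum is zero, because conditional laws given the last $r$ inputs converge to $\pi_k$ as $r\to\infty$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma C.2.** *Let $\eta>0$, and let flow $i$ be stationary, ergodic and exogenous. Almost surely its gate is closed in only finitely many slots if either*

*(i) rule (F1) is used and $\mathsf E\,\psi_i(\pi_{i,D}(0))\le\eta$, or*

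*(ii) rule (F2) is used, and the flow is regular with block law $\nu\in\mathcal C_i$.*

*Proof.* Drop the index $i$. In case (ii) we have $\Pi(0)=\nu$, so we can fix $D$ with $\kappa\,\mathsf E\|\pi_D(0)-\nu\|\le\eta$.

In case (i), call every open period of the gate *good*. In case (ii), call the $n$th open period good if $D_n=D$ and $L(s)\ge D$ at its first slot $s$. Whether a slot $s$ belongs to a good period is $\mathcal H_s$-measurable.

Let $s$ belong to a good period. Every live target was created during that period, since a gate change cancels all targets. The flow's record changes only for targets $t=s+k$ with $0\le k<D$, and the new record is $\hat\pi_k(t)$. The old record is $\hat\pi_{k+1}(t)$, except that in case (ii) with $k=D-1$ it is $\hat\nu(u)$ for some $u\in[s-L(s),s-1]$.

By (A.1) and $\ln X\le X-1$, the charge for such a target is at most

$$X_{s,t}-1+\kappa\|\text{new record}-\pi_k(t)\|+\kappa\|\text{old record}-\pi_{k+1}(t)\|.$$

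Let $\xi_s=\sum_{t=s}^{s+D-1}(X_{s,t}-1)$ in good periods, and $\xi_s=0$ otherwise. Let $\epsilon_k(t)=\|\hat\pi_k(t)-\pi_k(t)\|$ for $t\ge m$, and $\epsilon_k(t)=0$ for $t<m$. Including step 1, the charge in a slot of a good period is at most $\xi_s+e(s)$, where

$$e(s)=\kappa\sum_{k=0}^{D-1}\big[\epsilon_k(s+k)+\epsilon_{k+1}(s+k)\big]+e'(s),$$

$$e'(s)=\begin{cases}\psi(\hat\pi_D(s+D-1)),&\text{case (i)},\\[2pt]\kappa\|\nu-\pi_D(s+D-1)\|+2\kappa\max\limits_{s-L(s)\le u<s}\|\hat\nu(u)-\nu\|,&\text{case (ii)}.\end{cases}$$

In case (ii) we used $\psi(q)\le\kappa\|q-\nu\|$.

The sequence $e(s)$ is defined for every $s$ and depends only on the flow's own inputs. By Lemma C.1, the ergodic theorem and the Lipschitz continuity of $\psi$, its time average converges almost surely to a constant $\bar e\le\eta$. By Lemma B.1, the $\xi_s$ are bounded martingale differences. Hence

$$\Gamma(T)=\sum_{s=1}^T(\xi_s+e(s))-\bar eT$$

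satisfies $\Gamma(T)/T\to0$ almost surely. In particular, $|\Gamma(T)|\le\eta T/2$ for all $T$ beyond some finite random time $T_0$.

Suppose that the gate is closed in infinitely many slots. Every closed period is finite, since the account is frozen and $\eta>0$. There are then infinitely many open periods, and so infinitely many good ones. Choose a good period that begins with a reopening at the end of a slot $r\ge T_0$. Then $Q(r)\le B+\eta r$, and for every slot $s$ of that period,

$$Q(s)\le B+\eta r+\bar e(s-r)+|\Gamma(s)|+|\Gamma(r)|\le B+2\eta s.$$

The period therefore never ends, which is a contradiction. ∎

*Proof of Theorem 2.* Part (a) follows from (5) and (6), since $L(T)$ and $M(T)$ are $O(\ln T)$. Part (b) is Lemma C.2(ii). ∎

## Appendix D: Proof of Theorem 3

The network has unbounded memory, so we must approximate $v$ by a score in a way that is valid for every input.

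Choose $\tau>0$ and $\rho_i'>\rho_i$ such that, at each link $l$, the rates $\rho'_i$ of its flows sum to at most $C_l-\tau$. Let $b$ be any network input that vanishes in slots $s\le0$. For an integer $k\ge1$, let $z(s)=1$ if

$$\sum_{u=s-k+1}^sb_i(u)>\rho_i'k\quad\text{for some }i,$$

and let $z(s)=0$ otherwise. Let $v_m(t)$ be the value that $v(t)$ would take if all input up to slot $t-m$ were deleted. By time invariance, $v_m(t)$ is a fixed function of the last $m$ slots of input.

**Lemma D.1.** *There is $\gamma\in(0,1]$ with the following property. For every $k$ there is $m\ge k$ such that, for all inputs and all $T$,*

$$\sum_{t=1}^T|v(t)-v_m(t)|\le\frac1\gamma\sum_{t=1}^Tz(t).\tag{D.1}$$

*Proof.* Define

$$K_1=\max\{a_{\max},\rho'_1,\dots,\rho'_N\},\quad J_l=\frac{2NK_l}\tau,\quad K_{l+1}=K_l(1+2J_l),\quad\gamma=\min\{1,1/J_H\}.$$

Call slot $t$ *calm* if $\sum_{r<s\le t}z(s)\le\gamma(t-r)$ for all $r<t$.

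Take the last slot $t\le T$ that is not calm, together with an interval $(r,t]$ that violates this inequality. Repeat with the slots up to $r$. The resulting intervals are disjoint and cover all slots that are not calm. There are thus at most $\gamma^{-1}\sum_{t\le T}z(t)$ such slots, and it suffices to show that $v(t)=v_m(t)$ when $t$ is calm.

Fix a calm $t$, and let $\sigma(r)=k+\gamma(t-r)$. We claim that, for $r\le r'\le t$,

$$\text{arrivals of flow $i$ at link $l$ in }(r,r']\ \le\ \rho_i'(r'-r)+K_l\,\sigma(r).\tag{D.2}$$

In any $k$ or fewer consecutive slots, flow $i$ sends at most $\rho'_ik$ packets during the slots with $z=0$, as one sees from the last such slot. Also, $(r,r']$ contains at most $\gamma(t-r)$ slots with $z=1$. So the external input satisfies (D.2) with the constant $K_1$.

Suppose that (D.2) holds at link $l$. For $r\le t$, let $r-j$ be the last slot up to $r$ at whose end the link is empty. The link transmits at full rate in $(r-j,r]$, so

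$$C_lj\le(C_l-\tau)j+NK_l(\sigma(r)+\gamma j).$$

Since $NK_l\gamma\le\tau/2$, this gives

$$j\le J_l\,\sigma(r).\tag{D.3}$$

The departures of flow $i$ in $(r,r']$ are at most its arrivals in $(r-j,r']$. By (D.2) and (D.3), they are at most

$$\rho'_i(r'-r)+\rho_i'j+K_l(\sigma(r)+\gamma j)\le\rho_i'(r'-r)+K_{l+1}\sigma(r).$$

The constants $K_l$ increase with $l$, so induction proves (D.2) and (D.3) at every link.

Now put $r_H=t-1$, $r_{l-1}=r_l-\lceil J_l\sigma(r_l)\rceil$, and $m=\max\{k,t-r_0\}$. This $m$ does not depend on $t$ or on the input. Compare the actual run with the run in which all input up to slot $t-m$ is deleted. The second input is smaller, so (D.2) and (D.3) hold for both runs.

Suppose that the arrivals at link $l$ agree in the two runs during $(r_{l-1},t]$, as they do for $l=1$. The two backlogs then follow the same monotone recursion, so the one that is larger at the end of slot $r_{l-1}$ remains at least as large. By (D.3), it is zero at the end of some slot in $[r_{l-1},r_l]$. The link is then empty in both runs, and its departures agree during $(r_l,t]$. It follows that the arrivals at link $l+1$ agree during $(r_l,t]$.

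By induction, all departures in slot $t$ agree, and $v(t)=v_m(t)$. ∎

*Proof of Theorem 3.* For flows with laws in their contracts, the gSBB bounds give

$$\mathsf E\,z(t)\le\zeta_k:=\sum_if_i\big((\rho_i'-\rho_i)k\big),$$

and $\zeta_k\to0$. If these flows are also independent, take expectations in (D.1), divide by $T$, and let $T\to\infty$. The stationary mean of $v_m$ is then at most $p_0+\zeta_k/\gamma$.

Choose $k$ with $p_0+2\zeta_k/\gamma<\varepsilon$, and define the score

$$\Phi=\frac{v_m+z/\gamma}{1+1/\gamma}\in[0,1].$$

Its nominal level is less than $\varepsilon/(1+1/\gamma)$, so Theorem 2 applies at that level. By (D.1), applied to the regulator's output,

$$\frac1T\sum_{t=1}^Tv(t)\le(1+1/\gamma)\,o(T)$$

for every input. Both conclusions follow. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

### A. Proof of Theorem 4, Part I: Levels Below $p^*$

Let $Z=(Z_1,\dots,Z_N)$ be admissible in (7). Given $Z$, generate the flows independently. If $Z_i$ has law $\Lambda_i$, draw $a_i$ from the conditional law of $\mu_i$ given that the whole process $\Pi_i$ equals $Z_i$. Otherwise let flow $i$ be silent.

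Consider a flow of the first kind. The pair $(a_i,Z_i)$ has the law of $(a_i,\Pi_i)$ under $\mu_i$. Hence $a_i$ has law $\mu_i$, and for every $s$ the whole process $Z_i$ is almost surely a function of $(a_i(u))_{u<s}$.

By construction, $a_i$ is conditionally independent of the other flows given $Z_i$. It remains so given both $Z_i$ and $(a_i(u))_{u<s}$, and therefore given $(a_i(u))_{u<s}$ alone. Thus every flow of the first kind is exogenous and must be protected.

By the tower property, the conditional law of $x_i(t)$ given $Z$ is $Z_i(t)$. Conditional independence gives

$$\mathsf E\,\Phi(x_1(t),\dots,x_N(t))=\mathsf E\,\Phi(Z_1(0),\dots,Z_N(0))\quad\text{for all }t.$$

By Lemma A.1, every enforced level is at least this number. Taking the supremum over $Z$ gives $\varepsilon\ge p^*$. ∎

### B. Proof of Theorem 4, Part II: Levels Above $p^*$

We apply Algorithm 1 to long blocks, of length $m+n-1$. Let $\Phi^{(n)}$ be the average of $\Phi$ over the $n$ consecutive sub-blocks of length $m$. For a distribution $q$ on long blocks, let $\mathbf z(q)\in\Delta^n$ list its marginals on those sub-blocks.

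For a finite sequence $\mathbf z$, let $\operatorname{per}(\mathbf z)$ be the stationary law obtained by repeating it periodically with a uniformly random phase. Let $d_{\rm w}$ metrize weak convergence of laws on the compact space $\Delta^{\mathbb Z}$. By the ergodic theorem, $\operatorname{per}(\Pi_i(1),\dots,\Pi_i(n))\to\Lambda_i$ almost surely. So there are numbers $\beta_n\to0$ such that, for each $i$,

$$\mathsf P\big\{d_{\rm w}(\operatorname{per}(\Pi_i(1),\dots,\Pi_i(n)),\Lambda_i)>\beta_n\big\}\le\beta_n.\tag{E.1}$$

Define the closed sets

$$\mathcal C_i^{(n)}=\{\delta_0\}\cup\{q:d_{\rm w}(\operatorname{per}(\mathbf z(q)),\Lambda_i)\le\beta_n\},$$

and let $p_n$ be the maximum (1) for $\Phi^{(n)}$ and these sets.

We claim that $\limsup_np_n\le p^*$. Let $q_1^n,\dots,q_N^n$ attain $p_n$. Repeat the sequences $\mathbf z(q_i^n)$ periodically with a *common* uniform phase. This gives a stationary law on $(\Delta^N)^{\mathbb Z}$ under which $\mathsf E\,\Phi(Z(0))=p_n$. Pass to a subsequence along which $p_n$ tends to its upper limit, these laws converge weakly, and the set $\{i:q_i^n=\delta_0\}$ is constant. The limit law is stationary, and its $i$th component has law $\Lambda_i$ or is identically $\delta_0$. Since $\Phi$ is continuous on $\Delta^N$, the claim follows.

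Now let $p^*<p'<\varepsilon$. Choose $\lambda,\eta>0$ satisfying (6) with $p'$ in place of $p$. Then choose $n$ with $p_n\le p'$ and $\lambda\beta_n<\eta$.

Since $\Phi^{(n)}\le1$, the functions (4) satisfy $\psi_i\le\lambda$. By (E.1), the conditional law of a long block given $\mathcal T_i$ lies in $\mathcal C_i^{(n)}$ with probability at least $1-\beta_n$. The mean of $\psi_i$ at that conditional law is therefore less than $\eta$. By reverse martingale convergence and bounded convergence, there is $D\ge m+n-1$ such that the long-block forecasts satisfy $\mathsf E\,\psi_i(\pi_{i,D}(0))\le\eta$ for every $i$.

Run Algorithm 1 with $\Phi^{(n)}$, the sets $\mathcal C_i^{(n)}$, rule (F1) and $B=0$. By Lemma C.2(i), each exogenous flow $i$ of law $\mu_i$ is almost surely blocked in only finitely many slots. By Proposition 2, the overshoot ratio for $\Phi^{(n)}$ has upper limit at most $\varepsilon$ on every input. The sums of $\Phi$ and of $\Phi^{(n)}$ over slots $1,\dots,T$ differ by at most $n$, so the same holds for $\Phi$. ∎

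### C. Proof of Corollary 1

In (a), each $\Pi_i(t)$ is the constant block law of $\mu_i$, so (7) reduces to (1). In (b), $\Pi_i(t)=\delta_{x_i(t)}$, so (7) is the definition of $p_{\rm dep}$.

For (c), suppose that every block event had an almost surely constant conditional probability given the remote past. The remote past would then be independent of the whole flow, hence of itself, and $\mu$ would be regular. So there are $m$ and $F\subseteq\mathcal A^m$ such that $Y=\Pi(0)(F)$ is not almost surely constant. Replacing $F$ by its complement if necessary, we may assume that it excludes the zero block.

Let $\Phi(x_1,x_2)=\mathbf 1_F(x_1)\mathbf 1_F(x_2)$. Its nominal level is $(\mathsf EY)^2$. Taking $Z_1=Z_2$ in (7) gives $p^*\ge\mathsf EY^2>(\mathsf EY)^2$. ∎
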